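# Variable Metric Stochastic Approximation Without a Cost Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the metric of a Robbins–Monro procedure may vary when the mean field is not a gradient. If the Jacobians of the field have numerical range in a sector of half-angle $\phi$, we show that the field lies within angle $\phi$ of the gradient of an explicit cost. The procedure then converges for all scaling matrices with eigenvalues in $[m,M]$, provided $M/m<\cot^2(\phi/2)$. This constant depends on neither dimension nor conditioning, and it is sharp even for diagonal matrices. As an application we find the exact threshold for temporal difference learning.

## 1 Introduction

We recall online root finding and ask what happens to it when the metric varies.

### 1.1 Online Root Finding

Many learning algorithms seek a root $w^*$ of a function $f:\mathbb R^n\to\mathbb R^n$ that can only be sampled. Given an unbiased estimate $Y_t$ of $f(w_t)$, the Robbins–Monro procedure sets $w_{t+1}=w_t-a_tY_t$. Its classical analysis assumes $(w-w^*)^Tf(w)>0$ for $w\ne w^*$ and tracks the distance to the root. That argument does not need $f$ to be a gradient.

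### 1.2 Variable Metrics

Sunehag, Trumpf, Vishwanathan and Schraudolph (2009) study the update

$$w_{t+1}=w_t-a_tB_tY_t,\qquad mI\preceq B_t\preceq MI, \tag{1}$$

where the symmetric matrices $B_t$ depend on the past and need not converge. For $f=\nabla C$ they obtain almost sure convergence and an $O(1/t)$ rate, however large $M/m$ is. Their proof tracks the cost $C$ instead of the distance, so it covers only part of the classical theory. *How large may $M/m$ be when there is no cost function?*

### 1.3 Outline and Summary

Section 2 gives examples of fields that are not gradients. Section 3 answers the question in terms of the least angle $\alpha(f)$ between $f$ and the gradient of a cost: the iterates converge if $M/m<\cot^2(\alpha(f)/2)$. Under the strong form of the Robbins–Monro condition, this inequality is equivalent to the usual rate estimate, and all ratios are allowed only if $f$ is a gradient up to a positive factor.

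Section 4 contains our main result, which bounds the global quantity $\alpha(f)$ by a local one. If the Jacobians of $f$ have numerical range in a sector of half-angle $\phi$, then $\alpha(f)\le\phi$. We also prove that the resulting threshold cannot be raised by requiring the $B_t$ to be diagonal. Section 5 shows that the threshold for temporal difference learning and optimal stopping with discount $\gamma$ is

$$\kappa_\gamma=\frac{1+\sqrt{1-\gamma^2}}{1-\sqrt{1-\gamma^2}}. \tag{2}$$

Section 6 concludes.

Earlier variable metric results for non-gradient fields make the metrics settle down. The matrices converge (Choi and Van Roy, 2006), change monotonically (Xiong et al., 2021), or satisfy a summability condition on their changes (Combettes and Vũ, 2013; Alshahrani, 2026). With eigenvalue bounds alone, the distance argument permits a ratio $M/m$ that tends to 1 as the problem becomes ill-conditioned.

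For linear fields without noise, stability below our threshold can also be deduced from the small gain theorem (Hinrichsen and Pritchard, 1986) and the resolvent bound for sectorial matrices (Kato, 1966). That route has no nonlinear counterpart known to us. To our knowledge the nonlinear theorem and its sharpness for diagonal matrices are new.

## 2 Examples

Our examples share the following property. For $0\le\phi<\pi/2$, call a Lipschitz field $f$ **$\phi$-sectorial** if its Jacobian $A=Df(w)$ satisfies, for almost every $w$,

$$\bar z^TAz\in\{re^{i\theta}:r\ge0,\ |\theta|\le\phi\}\qquad\text{for all }z\in\mathbb C^n. \tag{3}$$

The case $\phi=0$ describes gradients of convex functions.

### 2.1 Temporal Difference Learning

Consider a finite Markov chain with transition matrix $P$, stationary distribution $\pi$, rewards $r$ and discount $\gamma\in(0,1)$. Values are approximated by $(\Phi w)(x)=\psi(x)^Tw$, where the features are linearly independent in $L^2(\pi)$. From independent transitions $(x_t,x_t')$ with $x_t\sim\pi$, TD(0) forms

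$$Y_t=\psi(x_t)\big(\psi(x_t)^Tw_t-r(x_t)-\gamma\,\psi(x_t')^Tw_t\big).$$

For optimal stopping with payoff $g$, one replaces $\psi(x_t')^Tw_t$ by its maximum with $g(x_t')$, which makes the field nonlinear. In both cases

$$f(w)=\Phi^*\big(\Phi w-\mathcal T(\Phi w)\big),$$

where $\Phi^*$ is the adjoint of $\Phi$ and $\mathcal T$ is a $\gamma$-contraction of $L^2(\pi)$ (Tsitsiklis and Van Roy, 1997, 1999).

Hence $\bar z^TAz$ lies within $\gamma\|\Phi z\|_\pi^2$ of $\|\Phi z\|_\pi^2$, and $f$ is $\phi$-sectorial with $\sin\phi=\gamma$. The TD(0) field is a gradient if the chain is reversible (Ollivier, 2018), but not in general.

### 2.2 Saddle Points

Let $L(x,y)$ be strongly convex in $x$ and strongly concave in $y$, with bounded continuous second derivatives. Descent in $x$ and ascent in $y$ use the field $f=(\nabla_xL,-\nabla_yL)$. The diagonal blocks of its Jacobian give the real part in (3), and the off-diagonal blocks give the imaginary part. So $f$ is $\phi$-sectorial when

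$$\|L_{xx}^{-1/2}L_{xy}(-L_{yy})^{-1/2}\|\le\tan\phi\quad\text{everywhere}. \tag{4}$$

### 2.3 Ill-Conditioned Linear Fields

Let $\chi=\tan\phi>0$ and $f(w)=Aw$ with

$$A=\begin{pmatrix}1&-\chi\varepsilon\\ \chi\varepsilon&\varepsilon^2\end{pmatrix}.$$

This field is $\phi$-sectorial for every $\varepsilon>0$. Two obvious substitutes for a cost are $\|w\|^2$ and $w^TAw$, the latter being the function behind the gradient splitting of Liu and Olshevsky (2021). At $w=(\chi\varepsilon/2,1)$, their gradients make angles with $f$ that tend to $\pi/2$ and $\pi$, respectively, as $\varepsilon\to0$. A threshold that is independent of conditioning therefore needs a different cost.

## 3 Stochastic Approximation Theory

The fixed metric theory is due to Robbins and Monro (1951), Blum (1954) and Robbins and Siegmund (1971). Bottou and LeCun (2005) treated convergent scaling matrices, and Sunehag et al. (2009) removed the convergence assumption for gradient fields. For general fields we prove a) almost sure convergence below a threshold, b) that this threshold is exact for the rate estimate, and c) a characterization of the fields for which it is infinite.

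We put the root at $w^*=0$, take $w_1$ deterministic, and write $\mathbb E_t$ for expectation given the information $\mathcal F_t$ available before $Y_t$ is drawn. Set

$$s_t=\sum_{j<t}a_j,\qquad \bar b=\frac{M+m}2,\qquad \eta=\frac{M-m}{M+m}.$$

Then $M/m<\cot^2(\phi/2)$ is equivalent to $\eta<\cos\phi$. The letters $c$ and $K$ denote positive constants that may change from line to line.

### 3.1 Supermartingales and Costs

We use the following form of the almost supermartingale theorem.

**Theorem 1** (Robbins and Siegmund, 1971). *Let $U_t,\zeta_t\ge0$ be $\mathcal F_t$-measurable, and let $b_t,b_t'\ge0$ be summable constants. If $\mathbb E_tU_{t+1}\le(1+b_t)U_t+b_t'-\zeta_t$ for all $t$, then almost surely $U_t$ has a finite limit and $\sum_t\zeta_t<\infty$.*

For $0\le\phi<\pi/2$, a **$\phi$-cost** for $f$ is a locally Lipschitz function $C\ge0$ with $C(0)=0$ such that, for some constants $c,K$ and almost every $w$, the vector $p=\nabla C(w)$ satisfies

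$$p^Tf(w)\ge\cos\phi\,\|p\|\|f(w)\|,\qquad p^Tf(w)\ge c\|f(w)\|^2,\qquad \|p\|\le K\|f(w)\|. \tag{5}$$

These are the angle and comparability conditions of Bárta, Chill and Fašangová (2012), with the angle made explicit. Let $\alpha(f)$ be the infimum of the $\phi$ for which a $\phi$-cost exists, or $\pi/2$ if there is none.

The conditions (5) are convex in $p$, and for continuous $f$ they are closed in $(p,w)$. They therefore hold for every $w$ and every $p$ in the generalized gradient $\partial C(w)$ (Clarke, 1983, Theorem 2.5.1). Lebourg's mean value theorem (ibid., Theorem 2.3.7) states that

$$C(y)-C(x)=p^T(y-x)\quad\text{for some }u\in[x,y]\text{ and }p\in\partial C(u). \tag{6}$$

For Lipschitz $f$, apply (5) and (6) with $x=w$ and $y=w-hf(w)$, where $h$ is small and fixed. This gives $C(w)-C(y)\ge c\|f(w)\|^2$, and hence

$$\|f(w)\|^2\le KC(w). \tag{7}$$

### 3.2 Convergence with Bounded Scaling Matrices

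A $\phi$-cost need not have a Hessian, so we cannot use a second-order Taylor expansion. We instead subtract an averaged noise process from the iterates, a device used for Q-learning by Tsitsiklis (1994).

**Theorem 2.** *Consider the update (1) under the following conditions:*

- **R.1** $\mathbb E_tY_t=f(w_t)$;
- **R.2** $f$ *is $\beta$-Lipschitz and* $f(0)=0$;
- **R.3** $\inf_{\|w\|>\delta}\|f(w)\|>0$ *for every* $\delta>0$;
- **R.4** $\mathbb E_t\|Y_t-f(w_t)\|^2\le\sigma^2(1+\|f(w_t)\|^2)$;
- **R.5** $B_t$ *is symmetric and $\mathcal F_t$-measurable, with* $0\prec mI\preceq B_t\preceq MI$;
- **R.6** *the gains $a_t\in(0,1]$ are deterministic, $\sum_ta_t=\infty$, and* $S:=\sum_ta_t^2<\infty$.

*If $M/m<\cot^2(\alpha(f)/2)$, then $w_t\to0$ almost surely.*

*Proof.* Choose a $\phi$-cost $C$ with $\eta<\cos\phi$. By R.5 we have $\|B_t-\bar bI\|\le\bar b\eta$. So (5) gives, for all $u$ and $p\in\partial C(u)$,

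$$p^TB_tf(u)\ge\bar b\Big(1-\frac{\eta}{\cos\phi}\Big)p^Tf(u)\ge c\|f(u)\|^2. \tag{8}$$

Write $f_t=f(w_t)$ and define

$$e_1=0,\qquad e_{t+1}=(1-a_t)e_t-a_tB_t(Y_t-f_t),\qquad \tilde w_t=w_t-e_t.$$

Then $\tilde w_{t+1}-\tilde w_t=a_t(e_t-B_tf_t)$. Apply (6) to this step and put $\Delta_t=\|e_t\|+a_t\|f_t\|$. By R.2, the intermediate point satisfies $\|f(u)-f_t\|\le K\Delta_t$. Now (5), (8) and Young's inequality give

$$\begin{aligned}C(\tilde w_{t+1})-C(\tilde w_t)&\le a_t\big(-c\|f(u)\|^2+K\|f(u)\|\Delta_t\big)\\&\le-ca_t\|f_t\|^2+K_0a_t\|e_t\|^2+K_0a_t^2\|f_t\|^2\end{aligned}$$

for a constant $K_0$. Conditions R.1 and R.4 give

$$\mathbb E_t\|e_{t+1}\|^2\le(1-a_t)\|e_t\|^2+M^2\sigma^2a_t^2(1+\|f_t\|^2).$$

Let $U_t=C(\tilde w_t)+(K_0+1)\|e_t\|^2$. By (7) and R.2 we have $\|f_t\|^2\le KU_t$. Combining the last two displays, we obtain

$$\mathbb E_tU_{t+1}\le\big(1+K(1+\sigma^2)a_t^2\big)U_t+K\sigma^2a_t^2-ca_t\big(\|f_t\|^2+\|e_t\|^2\big), \tag{9}$$

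where the constants depend only on $f,m,M$.

By Theorem 1 and R.6, almost surely $U_t$ converges and $\|f_t\|+\|e_t\|\to0$ along a subsequence. On this subsequence $w_t\to0$ by R.3, so the limit of $U_t$ is zero. Hence $f_t\to0$, and R.3 gives $w_t\to0$. ∎

### 3.3 Asymptotic Rates

To obtain a rate we replace R.3 by the strong form of the Robbins–Monro condition,

$$w^Tf(w)\ge\mu\|w\|^2\quad\text{for some }\mu>0. \tag{10}$$

The estimate we seek is

$$\mathbb E\|w_T\|^2\le Ke^{K(1+\sigma^2)S}\Big(e^{-cs_T}\|w_1\|^2+\sigma^2\sum_{t<T}a_t^2e^{-c(s_T-s_{t+1})}\Big). \tag{11}$$

For $a_t=\tau/(t+\tau)$ with $\tau>1/c$, its right side is $O(1/T)$.

**Theorem 3.** *Assume R.2 and (10), and fix $m,M$. There are constants $c,K$ such that (11) holds for every process satisfying R.1 and R.4–R.6 if and only if $M/m<\cot^2(\alpha(f)/2)$.*

*Proof.* Suppose the inequality holds. We have $\mu\|w\|\le\|f(w)\|\le\beta\|w\|$, so $C(w)$ is comparable to $\|w\|^2$ by (5) and (7). Thus both $U_t$ and $\|f_t\|^2+\|e_t\|^2$ are comparable to $\|w_t\|^2+\|e_t\|^2$. Taking expectations in (9) and iterating gives (11).

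For the converse we adapt a standard converse Lyapunov construction (Khalil, 2002, Theorem 4.14). Apply (11) with $\sigma=0$ and let the gains tend to zero. Every solution of $\dot w=-B(s)f(w)$ with piecewise constant $mI\preceq B(s)\preceq MI$ then satisfies $\|w(s)\|^2\le Ke^{-cs}\|w(0)\|^2$. Fix $T$ with $Ke^{-cT}\le1/4$ and set

$$C(x)=\sup_{B(\cdot)}\int_0^T\|w(s)\|^2\,ds,\qquad w(0)=x.$$

Gronwall's inequality gives $|C(x)-C(y)|\le K(\|x\|+\|y\|)\|x-y\|$.

Use a constant matrix $B$ on $[0,h]$ and any admissible matrices afterwards. Then

$$\int_h^{T+h}\|w\|^2ds\le C(x)-\int_0^h\|w\|^2ds+\frac h4\|x\|^2.$$

The supremum of the left side is $C(w(h))$. Letting $h\to0$ shows that $p^TBf(x)\ge\frac34\|x\|^2$ wherever $p=\nabla C(x)$ exists.

For $x\ne0$ choose $B=\bar b(I-\eta Q)$, where $Q$ is a symmetric orthogonal matrix taking $f(x)/\|f(x)\|$ to $p/\|p\|$. Since $\|p\|\le K\|x\|$, we get

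$$\bar b\big(p^Tf(x)-\eta\|p\|\|f(x)\|\big)\ge\tfrac34\|x\|^2\ge c\|p\|\|f(x)\|.$$

So $C$ is a $\phi$-cost with $\cos\phi>\eta$. ∎

### 3.4 Fields That Allow Every Metric

We next show that the gradient assumption of Sunehag et al. is necessary for their conclusion, up to a scalar factor. The link between cycles and integrability is classical in consumer theory (Hurwicz and Richter, 1979). Condition (10) makes it global.

**Theorem 4.** *Assume R.2 and (10). The iterates converge to $0$ almost surely for all $m,M$ and all processes satisfying R.1 and R.4–R.6 if and only if $f$ has a $0$-cost. In that case $f=\rho\nabla C$ almost everywhere, where the scalar function $\rho$ lies between two positive constants.*

*Proof.* Sufficiency follows from Theorem 2. Necessity is trivial for $n=1$, so let $n\ge2$. Write $w=e^ru$ with $\|u\|=1$, and put $F(r,u)=e^{-r}f(e^ru)$. This function is bounded and Lipschitz, and $u^TF\ge\mu$.

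Given $\delta\ge0$ and a piecewise smooth path $u(s)$, $0\le s\le1$, on the sphere, we lift the path by solving

$$\dot r=-\frac{\dot u^TF(r,u)}{u^TF(r,u)}-\delta.$$

The lifted curve satisfies $f(w)^T\dot w=-\delta\,w^Tf(w)$.

Suppose that, for $\delta=0$, some closed path has a lift with $r(1)\ne r(0)$. After reversing the path if necessary, $r(1)>r(0)$. Since $r(1)\to-\infty$ as $\delta\to\infty$, some $\delta>0$ gives a closed lift. Extend it periodically. It avoids the root and satisfies $f(w)^T\dot w\le-c$.

Take small gains, and set $w_t=w(s_t)$ and $v_t=(w_t-w_{t+1})/a_t$. The $v_t$ are bounded and $v_t^Tf_t\ge c/2$. Hence the matrices

$$B_t=I-\frac{f_tf_t^T}{\|f_t\|^2}+\frac{v_tv_t^T}{v_t^Tf_t}$$

lie in a compact set of positive definite matrices, and $B_tf_t=v_t$. This is a noise-free run of (1) that does not converge to $0$, contrary to assumption.

So with $\delta=0$ every closed path lifts to closed curves. Fix a unit vector $u_0$. Let $R(r,u)$ be the final value of $r$ when a path from $u$ to $u_0$ is lifted starting at $r$. This value does not depend on the path.

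Using great circle arcs and Gronwall's inequality, we find that $|R-r|\le K$ and that the difference quotients of $R$ in $r$ lie in $[1/K,K]$. Since $R$ is constant along lifts, it is also Lipschitz in $u$. Put $C=e^{2R}$ and $C(0)=0$.

Every direction orthogonal to $f(w)$ is tangent to a lift, so $\nabla C$ is parallel to $f$ wherever it exists. Both $w^T\nabla C=2C\,\partial_rR$ and $w^Tf$ are comparable to $\|w\|^2$, which gives the bounds on $\rho$. ∎

## 4 Sectorial Fields

To use Theorems 2 and 3 we need a cost with a small angle. For sectorial fields it can be written down.

### 4.1 The Hidden Cost

Let $W_s(w)$ be the solution of $\dot W=-f(W)$ with $W_0=w$, and define

$$C(w)=\int_0^\infty\|f(W_s(w))\|^2\,ds. \tag{12}$$

If $f$ is the gradient of a convex function with minimum value zero, (12) recovers that function.

**Theorem 5.** *Let $f$ satisfy R.2 and be $\phi$-sectorial. Then $C$ is finite and locally Lipschitz. Wherever it is differentiable,*

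$$(\nabla C-f)^Tf=0\qquad\text{and}\qquad\|\nabla C-f\|\le\tan\phi\,\|f\|. \tag{13}$$

*In particular, $C$ is a $\phi$-cost and $\alpha(f)\le\phi$.*

*Proof.* First suppose that $f$ is smooth, and let $C_T$ be the integral (12) over $[0,T]$. Fix $w,v\in\mathbb R^n$ and put

$$A_s=Df(W_s(w)),\qquad p_s=DW_s(w)\,v,\qquad q_s=f(W_s(w)).$$

The two vectors solve the same linear equation: $\dot p=-Ap$ and $\dot q=-Aq$. By (3), their norms are nonincreasing. Since $\frac d{ds}q^Tp=-q^T(A+A^T)p$, we have

$$v^T\nabla C_T(w)=2\int_0^Tq^TAp\,ds=v^Tf(w)-q_T^Tp_T+\Omega, \tag{14}$$

where $\Omega=\int_0^Tq^T(A-A^T)p\,ds$.

To bound $\Omega$, take real numbers $x$ and $y>0$ and form the complex solution $z=p+(x+iy)q$. It satisfies

$$\operatorname{Im}\bar z^TAz=-y\,q^T(A-A^T)p,\qquad \operatorname{Re}\bar z^TAz=-\frac12\frac d{ds}\|z\|^2.$$

Integrating (3) therefore gives

$$y\,|\Omega|\le\frac{\tan\phi}2\Big(\|v+xf(w)\|^2+y^2\|f(w)\|^2\Big).$$

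Divide by $y$ and take the infimum over $x$ and $y$. This yields

$$|\Omega|\le\tan\phi\,\|f(w)\wedge v\|,$$

where $\|f\wedge v\|$ is the area of the parallelogram spanned by $f$ and $v$. Integrating (14) along the segment $w^\theta=w+\theta v$, we obtain

$$\begin{aligned}&\Big|C_T(w+v)-C_T(w)-\int_0^1v^Tf(w^\theta)\,d\theta\Big|\\&\qquad\le\int_0^1\Big(\tan\phi\,\|f(w^\theta)\wedge v\|+\|f(W_T(w^\theta))\|\,\|v\|\Big)d\theta.\end{aligned} \tag{15}$$

So far we have not used the root. The matrices satisfying (3) form a closed convex set, so mollification preserves (3). Mollified fields converge uniformly, and their flows converge uniformly on bounded time intervals. Hence (15), and the monotonicity of $\|f(W_s(w))\|$ in $s$, hold for every Lipschitz $\phi$-sectorial field.

Now use $f(0)=0$, which gives $C_T(0)=0$. Since $\|f(W_T(w))\|\le\|f(w)\|$, inequality (15) bounds $C_T$ on bounded sets, uniformly in $T$. Thus $C$ is locally bounded, and $\|f(W_T(w))\|^2\le C(w)/T\to0$.

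Let $T\to\infty$ in (15). The result shows that $C$ is locally Lipschitz and that, at points of differentiability,

$$|v^T(\nabla C-f)|\le\tan\phi\,\|f\wedge v\|\quad\text{for all }v.$$

The choices $v=f$ and $v=\nabla C-f$ give (13), which implies (5). ∎

**Corollary 6.** *Let $f$ be $\phi$-sectorial and let $G$ be any fixed symmetric positive definite matrix. Assume R.1–R.6, with the bounds in R.5 replaced by $mG\preceq B_t\preceq MG$. If $M/m<\cot^2(\phi/2)$, then $w_t\to0$ almost surely. If (10) holds, so does (11).*

*Proof.* In the variable $G^{-1/2}w$, the field is $G^{1/2}f(G^{1/2}\,\cdot)$ and the matrices are $G^{-1/2}B_tG^{-1/2}$. This change preserves (3) with the same $\phi$, and it preserves the other assumptions up to constants. Apply Theorems 2, 3 and 5. ∎

The scaling matrices may therefore be as ill-conditioned as we like. Only their variation around a reference metric is restricted.

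**Remark 1.** Suppose $\dot w+f(w)=u$ and $w(0)=0$. By (13), $\frac d{ds}C(w)\le-\|f(w)\|^2+\|f(w)\|\|u\|/\cos\phi$. Integration gives $\|f(w)\|_{L^2}\le\|u\|_{L^2}/\cos\phi$. This is a dimension-free common extension, in $\mathbb R^n$, of the maximal regularity estimates for convex gradients (Brezis, 1973) and for linear fields satisfying (3) (de Simon, 1964).

### 4.2 Sharpness and Diagonal Metrics

Identify $\mathbb R^{2d}$ with $\mathbb C^d$ and consider the fields

$$f(w)=e^{i\phi}Dw,\qquad D\text{ Hermitian positive definite}. \tag{16}$$

In real coordinates the matrix of $f$ is $D^{1/2}(\cos\phi\,I+\sin\phi\,J)D^{1/2}$, where $J$ is skew and orthogonal. So $f$ is $\phi$-sectorial and satisfies (10).

A full matrix can turn a given vector in any direction, as in the proof of Theorem 3. A diagonal matrix cannot, so one might expect coordinatewise scaling to have a larger threshold. The next theorem shows that it does not.

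**Theorem 7.** *Let $0<\phi<\pi/2$ and $M/m>\cot^2(\phi/2)$. There are a field (16), a point $w_1$, and a smooth periodic family of real diagonal matrices $B(s)$ with diagonal entries in $[m,M]$, with the following property. Every process with $B_t=B(s_t)$ that satisfies R.1, R.4 and R.6 is unbounded with probability at least $1-KS$, where $K$ does not depend on the gains. If $B(s)$ need not be diagonal, we can take $d=1$.*

*Proof.* By rescaling $D$ we may assume $\bar b=1$. The hypothesis says that $\eta>\cos\phi$. We first construct exponentially growing solutions of $\dot w=-B(s)f(w)$.

*Full matrices.* Take $d=1$, $D=1$ and $B(s)v=v-\eta e^{i\phi-2is\sin\phi}\bar v$. This map is symmetric with eigenvalues $1\pm\eta$. Substitution shows that $w(s)=\exp((\eta-e^{i\phi})s)$ is a growing solution.

*Diagonal matrices.* For an integer $R$ define

$$h_k=\frac{\eta}{\pi k}\Big(1-\frac kR\Big),\qquad b(y)=2\sum_{k=1}^Rh_k\sin ky.$$

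The function $b$ is a Fejér mean of the sawtooth $\eta(\pi-y)/\pi$ on $(0,2\pi)$, so $|b|\le\eta$.

The best constant in Hilbert's inequality $\sum_{j,k\ge1}\xi_j\xi_k/(j+k)\le\pi\sum_j\xi_j^2$ is $\pi$ (Hardy, Littlewood and Pólya, 1952, Chapter IX). We can therefore choose $N$, and then $R\ge2N$, so that $\Gamma=(h_{j+k})_{j,k=1}^N$ has an eigenvalue greater than $\cos\phi$. The symmetric generalized eigenvalue problem

$$(\Gamma\xi)_k-\cos\phi\;\xi_k=\lambda\,\frac{\sin\phi}k\,\xi_k,\qquad1\le k\le N, \tag{17}$$

then has a real solution $\xi\ne0$ with $\lambda>0$.

Take $d>R+2N$ and $y_l=2\pi l/d$, and write $\hat w_k=\frac1d\sum_lw^{(l)}e^{-iky_l}$ for the discrete Fourier coefficients. Let $D_0$ multiply $\hat w_k$ by $k/\sin\phi$ for $1\le k\le N$, and annihilate the other coefficients. Define

$$(B(s)v)^{(l)}=v^{(l)}+b(y_l-s)\,\overline{v^{(l)}}.$$

This map multiplies real parts by $1+b(y_l-s)$ and imaginary parts by $1-b(y_l-s)$. It is therefore diagonal on $\mathbb R^{2d}$, with entries in $[1-\eta,1+\eta]$.

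Let $f=e^{i\phi}D_0w$. The $k$th Fourier coefficient of $b$ is $-ih_k$, and our choice of $d$ excludes aliasing. So the first $N$ coefficients obey the closed system

$$e^{-i\phi}\,\frac{\sin\phi}k\,\frac{d\hat f_k}{ds}=-\hat f_k+i\sum_{j=1}^Nh_{j+k}\,e^{-i(j+k)s}\,\overline{\hat f_j}.$$

Substitute $\hat f_k=\zeta\xi_ke^{(\lambda-ik)s}$ with $\zeta^2=ie^{i\phi}$. The system becomes

$$\Big(\frac\lambda k-i\Big)\sin\phi\;\xi_k=-e^{i\phi}\xi_k+(\Gamma\xi)_k.$$

The imaginary parts agree, and the real parts give (17). The period map of the full system thus has spectral radius greater than 1. By continuity, this remains true for $D=D_0+\varepsilon I$ with small $\varepsilon>0$.

*The stochastic iteration.* In either case let $\Psi$ be the period map. Split vectors as $x=x^++x^-$ along its invariant subspaces, where $x^+$ belongs to the eigenvalues of largest modulus. In suitable norms, $|\Psi x^+|\ge\varrho|x^+|$ and $|\Psi x^-|\le\varrho'|x^-|$ with $\varrho>\max(1,\varrho')$.

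Let $\mathcal K=\{x:|x^+|\ge\max(1,|x^-|)\}$. There is a $\delta>0$ such that $x\in\mathcal K$ and $\|y-\Psi x\|\le2\delta\|x\|$ imply $y\in\mathcal K$ and $|y^+|\ge(1+\delta)|x^+|$.

Let $t_k$ be the first index at which $s_t$ has completed $k$ periods. By linearity, $w_{t_{k+1}}=\Psi_kw_{t_k}+N_k$, where $\Psi_k$ is an Euler approximation of $\Psi$ and $N_k$ is a sum of martingale differences. If $S$ is small, then $\|\Psi_k-\Psi\|\le\delta$ for all $k$. Moreover, R.4 and the discrete Gronwall inequality give

$$\mathbb E_{t_k}\|N_k\|^2\le K(1+\|w_{t_k}\|^2)\,S_k,\qquad S_k=\sum_{t_k\le t<t_{k+1}}a_t^2.$$

Start in $\mathcal K$. By Chebyshev's inequality, the probability that $k$ is the first index with $\|N_k\|>\delta\|w_{t_k}\|$ is at most $KS_k$. If there is no such index, the iterates are unbounded. Summing over $k$ proves the claim for small $S$, and enlarging $K$ covers all $S$. ∎

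## 5 Learning Values and Saddle Points

We now return to the examples of Section 2.

### 5.1 Temporal Difference Learning

By Theorem 5, the mean updates of TD(0) and of optimal stopping lie within angle $\arcsin\gamma$ of steepest descent on the cost (12). This holds for every chain and every choice of features.

**Corollary 8.** *Consider the algorithms of Section 2.1 with gains satisfying R.6 and symmetric $\mathcal F_t$-measurable matrices $mG\preceq B_t\preceq MG$. Let $\kappa_\gamma$ be given by (2).*

1. *If $M/m<\kappa_\gamma$, then $w_t\to w^*$ almost surely. Moreover, $\mathbb E\|w_t-w^*\|^2=O(1/t)$ for $a_t=\tau/(t+\tau)$ with $\tau$ large enough.*
2. *If $M/m>\kappa_\gamma$, there is an irreducible aperiodic chain, with linearly independent features, on which TD(0) fails. With $G=I$, suitable deterministic diagonal $B_t$ and a suitable $w_1$, the iterates are unbounded with probability at least $1-KS$.*

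*Proof.* The contraction property gives

$$(w-v)^T(f(w)-f(v))\ge(1-\gamma)\|\Phi(w-v)\|_\pi^2.$$

So $f$ has a unique root, and (10) holds once that root is moved to the origin. Since $Y_t$ grows at most linearly in $w_t$, R.4 holds as well. Part 1 is now Corollary 6 with $\sin\phi=\gamma$.

For part 2, note that $\max_{|\omega|=1}\arg(1-\gamma\omega)=\arcsin\gamma$. Choose a root of unity $\omega$ of order $q\ge3$ and a number $\theta\in(0,1)$ such that $\phi=\arg(1-\gamma\theta\omega)$ is positive and $\cot^2(\phi/2)<M/m$. Take $d$ and $D$ from Theorem 7.

Let the states be the pairs $(l,j)\in\{1,\dots,d\}\times\mathbb Z_q$. The chain moves to $(l,j+1)$ with probability $\theta$, and otherwise to a uniformly chosen state. Take zero rewards and set

$$(\Phi w)(l,j)=\nu\operatorname{Re}\big(\omega^j(D^{1/2}w)^{(l)}\big),\qquad\nu>0.$$

The stationary distribution is uniform and the features have mean zero. Hence $P\Phi w=\theta\,\Phi(\omega w)$ and $\langle\Phi v,\Phi w\rangle_\pi=\frac{\nu^2}{2d}\operatorname{Re}\bar v^TDw$. It follows that

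$$f(w)=\frac{\nu^2}{2d}(1-\gamma\theta\omega)Dw.$$

For a suitable $\nu$ this is the field of Theorem 7. ∎

The threshold is about $2.55$ for $\gamma=0.9$ and about $1.33$ for $\gamma=0.99$.

**Remark 2.** For TD(0) with full matrices on chains with at most $N\ge3$ states, the exact threshold is $\cot^2(\phi_N/2)$. Here $\phi_N$ is the maximum of $\arg(1-\gamma\omega)$ over roots of unity of order at most $N$. Indeed, the stationary flow $\pi(x)P(x,x')$ is a nonnegative combination of simple cycles. By Fourier expansion, each cycle contributes to $\bar z^TAz$ a nonnegative combination of such numbers $1-\gamma\omega$. The construction above with $d=1$ gives sharpness.

### 5.2 Saddle Points

If the coupling in (4) is at most $\chi>0$, Corollary 6 gives convergence of stochastic descent–ascent whenever

$$\frac Mm<\frac{\sqrt{1+\chi^2}+1}{\sqrt{1+\chi^2}-1}.$$

The function $\frac12(x^2-y^2)-\chi xy$ has the field $(1+i\chi)(x+iy)$. The planar case of Theorem 7, applied to a positive multiple of this function, shows that the constant is sharp.

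## 6 Conclusion

The amount of metric variation that stochastic approximation can tolerate is governed by the angle between the mean field and the gradient of a cost. A sector condition on the Jacobians bounds that angle through the explicit cost (12). The resulting threshold is independent of dimension and conditioning, and it is the same for diagonal and full matrices.

Our results assume conditionally unbiased samples, so they do not cover Markovian sampling. The divergent examples use designed scaling matrices. They show what eigenvalue bounds alone can guarantee, and leave open whether a particular adaptive rule produces such matrices.
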